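# Sign-Error Algorithms With Feedback Tolerate Narrow-Band Interference of Up to One Bit per Sample

Claude

*Autonomous unpublished manuscript*

***Abstract*—Iterate averaging gives the sign-error algorithm the best covariance obtainable by tuning its gain. This work asks how small the covariance can be, under correlated disturbances, over all algorithms that see one sign per sample. The model is a linear regression with independent, centered, isotropic regressors of constant norm, unit white Gaussian noise, and a stationary interferer. For an interferer with spectral density $S$, let $\rho=(4\pi)^{-1}\int\log_2(1+S)\,d\omega$. Suppose that the interferer is Gaussian and that its band shrinks, at fixed $\rho$, to a carrier equal to $0$, $\pi$, or an irrational multiple of $\pi$. For $\rho<1$, the smallest asymptotic variance per coefficient then lies between $0.8$ and $1$ times $\pi/(2(1-\rho))$. For $\rho\ge1$, it diverges. The upper bound is attained by an iterate-averaging sign algorithm with tabulated threshold feedback. That algorithm needs only the noise level, the band, and a bound on the interference power, and it also handles weakly dependent non-Gaussian interferers. The variance of the usual averaged algorithm grows linearly with the interference power, whereas the new one tolerates a power exponential in the reciprocal bandwidth.**

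***Index Terms*—Adaptive filtering, asymptotic efficiency, iterate average, narrow-band interference, one-bit quantization, sign algorithm.**

## I. Introduction

Consider the signals
$$y_n=\varphi_n'\theta_*+x_n+w_n, \tag{1}$$
where $\varphi_n\in\mathbb R^r$ is a known white regressor, $w_n$ is unit white Gaussian noise, and $x_n$ is a stationary interferer of power $P$. The sign-error algorithm estimates $\theta_*$ by
$$\theta_{n+1}=\theta_n+a_n\varphi_n\,\mathrm{sgn}(y_n-\theta_n'\varphi_n). \tag{2}$$
Yin, Krishnamurthy, and Ion [20] proved that averaging the iterates of (2) yields the covariance of the best matrix gain, even for correlated signals. They applied the result to spread-spectrum receivers facing narrow-band interference (NBI). For (1) with a Gaussian interferer, their covariance formula gives
$$\tfrac{\pi}{2}(1+P)\,I. \tag{3}$$

This grows with $P$ however narrow the interference is. In contrast, a receiver with unquantized data can discard a narrow band at almost no cost. Is the loss in (3) caused by the signs, or by the recursion? To decide, one must optimize over all algorithms that observe $\mathrm{sgn}(y_n-\tau_n)$, with thresholds $\tau_n$ computed from earlier signs.

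The answer for narrow bands is governed by an information rate. For a spectral density $S$, put
$$\rho(S)=\frac1{4\pi}\int_{-\pi}^{\pi}\log(1+S)\,d\omega,\qquad W(S)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{S}{1+S}\,d\omega. \tag{4}$$
The first is the information rate of a Gaussian interferer seen in the noise, in bits per sample. The second is its effective bandwidth. Call the reciprocal of the asymptotic variance per coefficient the *efficiency*. Under the conditions of Section II, we prove two results for Gaussian interferers with bounded spectral densities.

1) An averaged sign algorithm with feedback comes arbitrarily close to, or exceeds, the efficiency $\frac2\pi(1-\rho)-\frac52W$.
2) As the band shrinks to $0$, $\pi$, or an irrational multiple of $\pi$, no sign algorithm has limiting efficiency above $\frac54\cdot\frac2\pi(1-\rho)_+$.

In that limit the optimum is therefore determined to within 1 dB, and there is a sharp threshold at one bit per sample. The first result also holds for weakly dependent interferers of unknown law with a given band and power.

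For independent Gaussian noise, the efficiency $2/\pi$ of adaptive thresholds is known from Papadopoulos, Wornell, and Oppenheim [12] and from Kipnis and Duchi [9]; see also [10]. Dabeer and Masry [4] treat dependent noise with nonadaptive dither. The sign-of-innovations Kalman filter [15] feeds back predictions, but its error formula rests on a Gaussian approximation that can fail [18]. Data-rate theorems [11] have thresholds resembling ours, and sigma-delta converters achieve exponential accuracy [5], [7]. In both settings the encoder has analog memory, which our comparator lacks. We know of no earlier result that locates the interference tolerance of a comparator with feedback.

Thresholding at a posterior median is Horstein's idea [8]; see also [17]. Our averaging argument follows Polyak and Juditsky [14]. The new steps convert the entropy of the signs into Fisher information, and show that sampling a narrow-band interferer on a sparse but well-spread set of times reveals nearly all of its information.

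Section II constructs the algorithm, and Section III proves the converse. Section IV evaluates the bounds for a spread-spectrum receiver, and Section V gives further remarks. Technical proofs are in the Appendix. Throughout, $\log$ has base 2, a prime on a vector or matrix denotes transposition, $\Phi$ is the standard normal distribution function, $H$ is the binary entropy in bits, and $C$ is a generic constant.

## II. Iterate-Averaging Sign Algorithms With Median Feedback

### A. Formulation

We use the following conditions.

(**A**) The sequences $\{\varphi_n\}$, $\{x_n\}$, and $\{w_n\}$, $n\in\mathbb Z$, are mutually independent. The $\varphi_n$ are independent and identically distributed (i.i.d.), with $\mathbf E\varphi_n=0$, $\mathbf E\varphi_n\varphi_n'=I$, and $|\varphi_n|^2=r$. The $w_n$ are i.i.d. $N(0,1)$. The sequence $\{x_n\}$ is strictly stationary and centered, with $\mathbf Ex_0x_k=\int e^{ik\omega}dF(\omega)$ for a finite measure $F$. A spectral density $S$ means $dF=S\,d\omega/2\pi$.

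(**B**) For each $T$ and each bounded Lipschitz $g:\mathbb R^T\to\mathbb R$, there is a $C$ such that, for all finite sequences $\{c_k\}$,
$$\mathrm{Var}\Big(\sum_kc_k\,g(x_{k+1},\dots,x_{k+T})\Big)\le C\sum_kc_k^2 .$$

*Remark 2.1:* Condition (**B**) holds under the uniform mixing rates of [20], since the covariances are then summable. By the Gaussian Poincaré inequality, it holds for Gaussian sequences with bounded spectral density, including band-limited ones. The same argument covers i.i.d. uniform variables passed through a filter with bounded transfer function.

A *sign scheme* has side information $\Xi$, which is independent of $\{(x_n,w_n)\}$ and consists of all the regressors and any randomization. It observes $b_k=\mathrm{sgn}(y_k-\tau_k)$, where $\tau_k$ is a measurable function of $(\Xi,b_1,\dots,b_{k-1})$. It computes $\widehat\theta_n$ from $(\Xi,b_1,\dots,b_n)$.

A matrix $V$ is *attainable* if some sign scheme satisfies $\sqrt n(\widehat\theta_n-\theta_*)\Rightarrow N(0,V)$ for every $\theta_*$. The optimal efficiency is
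$$\mathcal E^*=\sup\{r/\mathrm{tr}\,V:\ V\text{ attainable}\},\qquad\sup\emptyset=0 .$$

The sign of $u+w_1$ has entropy and Fisher information
$$h(u)=H(\Phi(u)),\qquad J(u)=\frac{e^{-u^2}}{2\pi\,\Phi(u)\Phi(-u)} .$$
Put $\beta=2-4/\pi\approx0.727$. The following comparison is proved in the Appendix.

*Lemma 2.2:* For all $u$,
$$\tfrac2\pi h(u)\le J(u)\le\tfrac2\pi e^{-\beta u^2/2}\qquad\text{and}\qquad e^{-u^2/2}\le h(u).$$

### B. The Algorithm

Choose a continuous even function $D\ge0$ on the circle, called the mask, and an integer $T$. Let $\Gamma$ be the $T\times T$ covariance matrix with spectral density $D$. Put $\Sigma=I+\Gamma$ and let $Z\sim N(0,\Sigma)$.

Recursively, let $m_k(b_1,\dots,b_{k-1})$ be the median of $Z_k$ given that $\mathrm{sgn}(Z_i-m_i)=b_i$ for all $i<k$. These comparisons partition $\mathbb R^T$ into translated orthants $O_b$, $b\in\{\pm1\}^T$, each of probability $2^{-T}$. Define
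$$p_b(x)=\mathbf P(x+Z\in O_b),\qquad s_b(x)=\nabla\ln p_b(x),\qquad\psi(b)=s_b(0).$$
The tables $m$ and $\psi$ depend only on $D$ and $T$.

Divide time into blocks of $T+1$ samples, indexed by $(j,k)$ with $0\le k\le T$. For block $j$, draw an independent dither $\xi_j\sim N(0,\Gamma)$. Let $a_j=j^{-\gamma}$ with $2/3<\gamma<1$. Starting from $\theta_1=\vartheta_1=0$, set
$$\begin{aligned}
\vartheta_{j+1}&=\vartheta_j+a_j\varphi_{j,0}\,\mathrm{sgn}(y_{j,0}-\vartheta_j'\varphi_{j,0}),\\
b_{j,k}&=\mathrm{sgn}\big(y_{j,k}-\theta_j'\varphi_{j,k}+\xi_{j,k}-m_k(b_{j,1},\dots,b_{j,k-1})\big),\quad1\le k\le T,\\
\theta_{j+1}&=\Pi_{j+1}\Big(\theta_j+a_j\sum_{k=1}^T\varphi_{j,k}\psi_k(b_j)\Big),\qquad\overline\theta_N=\frac1N\sum_{j=1}^N\theta_j .
\end{aligned}\tag{5}$$
Here $\Pi_j$ projects onto the ball of radius $\delta$ about $\vartheta_j$. The auxiliary iterate $\vartheta_j$ serves only to ensure global convergence. The estimate after $n$ samples is $\widehat\theta_n=\overline\theta_{\lfloor n/(T+1)\rfloor}$.

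### C. Asymptotic Efficiency

*Theorem 2.3:* Let a mask $D$ and numbers $P,\nu,\varepsilon>0$ satisfy
$$\mathcal E_0:=\tfrac2\pi(1-\rho(D))-W(D)-\tfrac32\nu-\varepsilon>0 .$$
There are $T$ and $\delta$, depending only on these data and $r$, with the following property. Suppose that (**A**) and (**B**) hold, that $\mathbf Ex_0^2\le P$, and that $\int(1+D)^{-1}dF\le\nu$. Then, for every $\theta_*$, algorithm (5) satisfies
$$\sqrt n(\widehat\theta_n-\theta_*)\Rightarrow N(0,\sigma_*^2I),$$
where $\sigma_*^2\le1/\mathcal E_0$ does not depend on $\theta_*$.

*Corollary 2.4:* Assume (**A**) and (**B**).

i) Fix a closed symmetric set of frequencies of measure $2\pi W>0$, a power $P$, and $\varepsilon>0$. Suppose that
$$\frac2\pi\Big(1-\frac W2\log\Big(1+\frac PW\Big)\Big)-\frac52W-\varepsilon \tag{6}$$
is positive. Then a single algorithm (5) has efficiency at least (6) for all interferers of power at most $P$ whose spectrum lies in that set.

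ii) If the interferer has a bounded spectral density $S$, then $\mathcal E^*\ge\frac2\pi(1-\rho(S))-\frac52W(S)$.

*Proof:* For i), take $\nu=W$ and masks decreasing to $P/W$ times the indicator of the set. For ii), take uniformly bounded masks converging to $S$ almost everywhere. □

To prove the theorem, define
$$\alpha(x)=\sum_bp_b(x)\,\psi(b)'s_b(x),\qquad v(x)=\sum_bp_b(x)|\psi(b)|^2 .$$
These are the slope and the noise variance of the update when the interference block equals $x$.

*Lemma 2.5:* For every $x\in\mathbb R^T$,
$$2\alpha(x)-v(x)\ge\frac2\pi\Big(T-\frac12\log\det\Sigma\Big)-\mathrm{tr}(\Gamma\Sigma^{-1})-\frac32x'\Sigma^{-1}x .$$

*Proof:* Write $Z=\xi+w$ with independent $\xi\sim N(0,\Gamma)$ and $w\sim N(0,I)$. Let $b$ label the cell containing $x+Z$, and put $U_k=x_k+\xi_k-m_k$. Given $\xi$, the string $b$ has probability $\prod_k\Phi(b_kU_k)$. Let $g$ be the gradient in $x$ of the natural logarithm of this product. Then $s_b(x)=\mathbf E[g\mid b]$ and $\mathbf E|g|^2=\sum_k\mathbf EJ(U_k)$. Hence
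$$2\alpha(x)-v(x)=\sum_k\mathbf EJ(U_k)-\mathbf E|g-s_b(x)|^2-\mathbf E|s_b(x)-\psi(b)|^2 . \tag{7}$$
We estimate the three terms in turn.

1) The conditional entropy of $b$ given $\xi$ is $\sum_k\mathbf Eh(U_k)$. The partition maps $N(0,\Sigma)$ to the uniform law. Data processing for relative entropy, measured in nats, therefore gives
$$\Big(T-\sum_k\mathbf Eh(U_k)\Big)\ln2\le\mathbf E\,\mathrm{KL}\big(N(x+\xi,I)\,\|\,N(0,\Sigma)\big)=\frac{\ln\det\Sigma+x'\Sigma^{-1}x}{2}.$$
By Lemma 2.2, the first term of (7) is at least
$$\frac2\pi\Big(T-\frac12\log\det\Sigma\Big)-\frac{x'\Sigma^{-1}x}{\pi\ln2}.$$

2) The Brascamp–Lieb inequality [3] states that a probability density $e^{-\Psi}$ with $\nabla^2\Psi>0$ satisfies $\mathrm{Var}f\le\mathbf E[(\nabla f)'(\nabla^2\Psi)^{-1}\nabla f]$. Write $\xi=\Gamma^{1/2}\zeta$ with $\zeta$ standard normal, and apply it to the law of $\zeta$ given $b$.

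Let $\Lambda$ be diagonal with entries $-(\ln\Phi)''(b_kU_k)\in(0,1)$, and put $B=\Gamma^{1/2}\Lambda\Gamma^{1/2}\le\Gamma$. The Hessian is $I+B$, and the Jacobian of $g$ is $-\Lambda\Gamma^{1/2}$. Since $\Lambda^2\le\Lambda$,
$$\mathbf E|g-s_b(x)|^2\le\mathbf E\,\mathrm{tr}\big(B(I+B)^{-1}\big)\le\mathrm{tr}(\Gamma\Sigma^{-1}).$$

3) Marginals of log-concave functions are log-concave (Prékopa's theorem; see [3]), so $p_b$ is log-concave. Differentiation gives
$$0\le-\nabla^2\ln p_b(x)=\Sigma^{-1}-\Sigma^{-1}\mathrm{Cov}(Z\mid x+Z\in O_b)\,\Sigma^{-1}\le\Sigma^{-1}\le I .$$
Integrating from $0$ to $x$ shows that $s_b(x)-\psi(b)=-B_1x$ with $0\le B_1\le\Sigma^{-1}$. Thus $|s_b(x)-\psi(b)|^2\le x'B_1x\le x'\Sigma^{-1}x$.

Since $1+1/(\pi\ln2)<3/2$, the lemma follows. □

Let $X=(x_1,\dots,x_T)'$, $\overline\alpha=\mathbf E\alpha(X)$, and $\overline v=\mathbf Ev(X)$. The next lemma is proved in the Appendix.

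*Lemma 2.6:* Assume (**A**) and (**B**). There is a $C_0=C_0(D,T,r)>0$ such that, if $0<4C_0\delta\le\overline\alpha$, then $\sqrt N(\overline\theta_N-\theta_*)\Rightarrow N(0,\overline v\,\overline\alpha^{-2}I)$.

*Proof of Theorem 2.3:* Szegő's theorem [6] states that $T^{-1}\mathrm{tr}f(\Gamma)\to(2\pi)^{-1}\int f(D)\,d\omega$ for continuous $f$. So $(2T)^{-1}\log\det\Sigma\to\rho(D)$ and $T^{-1}\mathrm{tr}(\Gamma\Sigma^{-1})\to W(D)$.

The matrix symbol
$$\begin{pmatrix}1+D&1\\1&(1+D)^{-1}\end{pmatrix}$$
is nonnegative definite. Taking a Schur complement, we see that $\Sigma^{-1}$ is at most the Toeplitz matrix of $(1+D)^{-1}$. Hence $T^{-1}\mathbf EX'\Sigma^{-1}X$ is at most the $F$-integral of a Fejér mean of $(1+D)^{-1}$. These means converge uniformly, so the integral is at most $\nu+o(1)$, uniformly over the stated class.

By Lemma 2.5, one choice of $T$ gives $2\overline\alpha-\overline v\ge(T+1)\mathcal E_0$ for the whole class. Take $\delta=(T+1)\mathcal E_0/(8C_0)$. Lemma 2.6 applies, and
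$$\sigma_*^{-2}=\frac{\overline\alpha^2}{(T+1)\overline v}\ge\frac{2\overline\alpha-\overline v}{T+1}\ge\mathcal E_0 .\qquad\square$$

## III. The Smallest Covariance Over All Sign Algorithms

### A. Main Result

We now let the band shrink.

(**N**) For $\ell=1,2,\dots$, the interferer is Gaussian with a bounded spectral density $S_\ell$, whose bound may depend on $\ell$. The measures $(4\pi)^{-1}\log(1+S_\ell)\,d\omega$ converge weakly on the circle to the measure placing mass $\rho/2$ at each of $\pm\omega_0$. Here $0\le\rho<\infty$, and $\omega_0/\pi$ is $0$, $1$, or irrational. (For $\omega_0=0$ or $\pi$, the two masses merge.)

Let $\mathcal E_\ell^*$ be the optimal efficiency for $S_\ell$. The competing schemes may know $S_\ell$ and may use unlimited computation.

*Theorem 3.1:* Under (**A**) and (**N**),
$$\frac2\pi(1-\rho)_+\le\liminf_\ell\mathcal E_\ell^*\le\limsup_\ell\mathcal E_\ell^*\le\frac2\pi\min\Big\{\frac54(1-\rho)_+,\ (1-\rho)_+^\beta\Big\}.$$
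In particular, $\mathcal E_\ell^*\to2/\pi$ if and only if $\rho=0$, and $\mathcal E_\ell^*\to0$ if and only if $\rho\ge1$.

Counting the total number of bits does not prove the upper bound. A scheme might follow the interferer closely only at selected times and use its other signs to prepare for them. We must show that no such selection helps.

### B. Auxiliary Results

Fix a scheme and $\theta_*$. Put $t_k=\tau_k-\varphi_k'\theta_*$ and $U_k=x_k-t_k$, so that $b_k=\mathrm{sgn}(U_k+w_k)$. Let $\mathcal B_k=\sigma(\Xi,b_1,\dots,b_{k-1})$ and define
$$q_k=\mathbf P(b_k=1\mid\mathcal B_k),\qquad R_k=1-H(q_k)+h(U_k)\in[0,2].$$
Thus $\mathbf ER_k$ is the part of the $k$th bit that carries no new information about the interferer. In the averages below, $\sup$ ranges over all schemes and all $\theta_*$. The next three lemmas are proved in the Appendix.

*Lemma 3.2:* Under (**A**),
$$\mathcal E^*\le\limsup_n\ \sup\ \frac1n\sum_{k=1}^n\mathbf EJ(U_k).$$

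*Lemma 3.3:* For each $\varepsilon>0$ there is an $M$ with the following property. Let $U$ be independent of $w\sim N(0,1)$, and suppose that $U+w$ has a log-concave density. With $q=\mathbf P(U+w>0)$ and $R=1-H(q)+h(U)$,
$$\tfrac\pi2\mathbf EJ(U)\le\tfrac54\mathbf E\big[R\,1_{\{|U|\le M\}}\big]+\varepsilon .$$

Divide a window of $T=KL$ consecutive times into $K$ consecutive parts of length $L$. Call a subset *$p$-spread* if it has at least $pL$ points in every part. Let $\Omega$ be the conditional covariance of the interferer on the window, given all values of $x_k+w_k$ before the window. Let $\Omega_A$ be its principal submatrix on a subset $A$.

*Lemma 3.4:* Assume (**A**) and (**N**), and let $p,\varepsilon>0$. There is a $K\ge2$ such that, for each sufficiently large $L$ and all $\ell\ge\ell_0(L)$, every $p$-spread set $A$ satisfies
$$\tfrac12\log\det(I+\Omega_A)\ge(\rho-\varepsilon)T .$$

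### C. The Cost of Following the Interferer

*Theorem 3.5:* Under (**A**) and (**N**), for every $M$,
$$\limsup_\ell\ \limsup_n\ \sup\ \frac1n\sum_{k=1}^n\mathbf E\big[R_k1_{\{|U_k|\le M\}}\big]\le(1-\rho)_+ .$$

*Proof:* Fix $\varepsilon>0$. Choose $0<p\le\min(\varepsilon,1/4)$ with $H(2p)+M^2p\log e\le\varepsilon/4$. Take $K$ from Lemma 3.4, applied with $\varepsilon/4$. Call a time $k$ *active* if $|U_k|\le M$. Call a window *full* if its active times form a $p$-spread set.

1) Consider one window of length $T=KL$, with $L$ and then $\ell$ large. Let $\mathcal G$ be generated by $\Xi$ and all earlier values of $x_k+w_k$. Given $\mathcal G$, the interference vector $x$ on the window is Gaussian with covariance $\Omega$. For any fixed vector $t$ and subset $A$,
$$\mathbf P(|x_k-t_k|\le M,\ k\in A\mid\mathcal G)\le e^{M^2|A|/2}\,\mathbf E\big[e^{-|x_A-t_A|^2/2}\mid\mathcal G\big]\le\frac{e^{M^2|A|/2}}{\sqrt{\det(I+\Omega_A)}} .$$
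Every $p$-spread set contains a $p$-spread subset of size at most $2pT$. There are at most $2^{H(2p)T}$ such subsets. Lemma 3.4 and a union bound give
$$\mathbf P\big(\{k:|x_k-t_k|\le M\}\text{ is }p\text{-spread}\mid\mathcal G\big)\le2^{-(\rho-\varepsilon/2)T}. \tag{8}$$

2) Given $\mathcal G$, each string $b$ of signs on the window determines a threshold vector $t(b)$ and the numbers $q_k$. Put
$$\pi_x(b)=\prod_k\Phi\big(b_k(x_k-t_k(b))\big),\qquad\overline\pi(b)=\prod_kq_k^{(1+b_k)/2}(1-q_k)^{(1-b_k)/2}.$$
The first is the law of the signs given $\mathcal G$ and $x$. The second sums to one over $b$ and does not involve $x$. Applying (8) to each $t(b)$, we obtain
$$\mathbf P\big(\text{full},\ \pi_x(b)\le2^{(\rho-\varepsilon)T}\overline\pi(b)\mid\mathcal G\big)\le2^{(\rho-\varepsilon)T}\sum_b\overline\pi(b)\,2^{-(\rho-\varepsilon/2)T}=2^{-\varepsilon T/2}.$$

Both $\log\pi_x(b)+\sum_kh(U_k)$ and $\log\overline\pi(b)+\sum_kH(q_k)$ are sums of martingale differences with uniformly bounded variances. The filtration for the second is $\{\mathcal B_k\}$; for the first, adjoin the whole interferer. By Chebyshev's inequality, both sums are at most $\varepsilon T$ in modulus outside an event of probability $C/(\varepsilon^2T)$.

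Call the window *exceptional* if it is full and $\sum_kR_k>(1-\rho+3\varepsilon)T$. The preceding estimates show that
$$\mathbf P(\text{exceptional})\le2^{-\varepsilon T/2}+C/(\varepsilon^2T). \tag{9}$$

3) Choose $m$ with $(1-1/K)^m\le\varepsilon$. Partition time into nested windows of lengths $K^iL$, $0\le i\le m$. Take $L$, and then $\ell$, so large that (9) holds and is at most $\varepsilon/m$ for $1\le i\le m$.

Examine the windows from the longest downward. If a window is full, select it and stop there. Otherwise, one of its parts has active density below $p$. Discard that part and continue with the other $K-1$ parts, stopping at length $L$.

The discarded parts are disjoint and contain at most $pn$ active times. The surviving parts of length $L$ contain at most $\varepsilon n$ times. The selected windows are disjoint, and the exceptional ones among them have expected total length at most $\varepsilon n$. Since $0\le R_k\le2$,
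$$\frac1n\sum_{k=1}^n\mathbf E\big[R_k1_{\{|U_k|\le M\}}\big]\le(1-\rho)_++9\varepsilon+\frac{2K^mL}n .$$
This bound is uniform over schemes and parameters. □

*Proof of Theorem 3.1:* We have $S/(1+S)\le\min\{1,\ln(1+S)\}$. Splitting the circle into a small neighborhood of $\pm\omega_0$ and its complement shows that $W(S_\ell)\to0$. Also $\rho(S_\ell)\to\rho$. Corollary 2.4 ii) now gives the lower bound.

Given $\Xi$, conditioning on earlier signs restricts the earlier values of $x_i+w_i$ to a translated orthant. By Prékopa's theorem, $U_k+w_k$ therefore has a log-concave density given $\mathcal B_k$. Apply Lemma 3.3 conditionally, and then Theorem 3.5 and Lemma 3.2. This gives the bound with the factor $5/4$.

Finally, $J\le\frac2\pi h^\beta$ by Lemma 2.2, and $h(U_k)\le R_k1_{\{|U_k|\le M\}}+h(M)$. Apply Jensen's inequality, Theorem 3.5, and Lemma 3.2, and let $M\to\infty$. This gives the remaining bound. □

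## IV. Case Study: NBI in a One-Bit Spread-Spectrum Receiver

Consider $r$ chip-synchronous users sending known training symbols with independent random binary chips. Let $\varphi_n$ collect their chips at time $n$, and let $\theta_*$ collect their unknown amplitudes. With independent stationary NBI and white Gaussian noise, the chip-rate samples obey (1) and (**A**).

Suppose that the NBI has power $P$ and occupies a known fraction $W$ of the spectrum. Put $\rho=(W/2)\log(1+P/W)$. Table I evaluates (3) and (6) for $W=0.01$. Its entries come from the formulas, not from simulation.

TABLE I
ASYMPTOTIC EFFICIENCY FOR $W=0.01$

| NBI-to-noise ratio | $\rho$ | Averaged (2), Gaussian NBI | Guaranteed for (5) |
|---|---|---|---|
| 20 dB | 0.066 | $6.3\times10^{-3}$ | 0.56 |
| 60 dB | 0.133 | $6.4\times10^{-7}$ | 0.52 |
| 100 dB | 0.199 | $6.4\times10^{-11}$ | 0.48 |
| 300 dB | 0.532 | $6.4\times10^{-31}$ | 0.27 |

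Now let the NBI be Gaussian and flat on a band centered at a carrier allowed by (**N**), and let $W\to0$. Theorem 3.1 gives three regimes.

a) If $P=e^{o(1/W)}$, the optimal variance tends to $\pi/2$, its value without interference.

b) If $P=4^{\rho/W}$ with $0<\rho<1$, the optimal variance stays bounded, and (5) comes within 1 dB of it in the limit.

c) If $P=4^{\rho/W}$ with $\rho\ge1$, the optimal variance diverges.

The critical interference level is thus $(6.02+o(1))/W$ dB. Unquantized data have no such threshold, since their Fisher information per sample is $(1-W(S))I$, which tends to $I$.

## V. Further Remarks

For narrow-band interferers below the threshold, the growth of (3) with the interference power comes from the thresholds used in (2). It is not inherent in taking signs. Averaging keeps the role it has in [20]: it removes the need to know the slope $\overline\alpha$, which depends on the unknown law of the interferer.

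Our results concern asymptotic covariance only. The tables in (5) have order $T2^T$ entries, and we give no bound on the transient. It would be useful to know whether a recursion of low complexity can reach the one-bit threshold.

We have not determined the exact limiting efficiency for $0<\rho<1$, the rate of divergence for $\rho>1$, or the threshold for the other rational carriers. Correlated regressors and blind detection are also not covered.

## Appendix

### A. Proof of Lemma 2.2

Let $u\ge0$ and $\chi(u)=4\Phi(u)\Phi(-u)$, so that $J=\frac2\pi e^{-u^2}/\chi$. As in Pólya [13], $\chi(u)$ is the standard Gaussian measure of the complement of $[-u,u]^2$. Polar coordinates give
$$\chi(u)=\frac4\pi\int_0^{\pi/4}\exp\Big(-\frac{u^2}{2\cos^2t}\Big)dt. \tag{10}$$
Jensen's inequality gives $\chi\ge e^{-2u^2/\pi}$, which is the upper bound on $J$.

For the lower bound, first let $u\le2$. By (10), $\ln\chi$ is convex in $u^2$. Since $\chi(0)=1$ and $\chi(2)<0.089<e^{-2.4}$, we have $\chi\le e^{-0.6u^2}$. Topsøe's inequality [19] states that $H(p)\le(4p(1-p))^{1/\ln4}$. Hence $\chi h\le\chi^{1.72}\le e^{-u^2}$, as required.

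For $u\ge2$, put $Q=\Phi(-u)$ and $\mu=e^{-u^2/2}/(\sqrt{2\pi}\,Q)$. This normal hazard rate is increasing and exceeds both $u$ and $2.3$. We have $J\ge Q\mu^2$ and
$$h\ln2\le Q(1-\ln Q)\le Q(2+\ln\mu+\mu^2/2)\le1.04\,Q\mu^2 .$$
Since $1.04<(\pi/2)\ln2$, the lower bound follows.

Finally, regard $g=h-e^{-u^2/2}$ as a function of $p=\Phi(-u)\in(0,1/2]$. Then
$$\frac{d^2g}{dp^2}=\frac{2\pi}{\chi}\Big(\chi e^{u^2/2}-\frac2{\pi\ln2}\Big).$$
By (10), $\chi e^{u^2/2}$ decreases in $u$ from $1$ to $0$. So $g$ is first concave and then convex in $p$. It vanishes at both endpoints and has zero derivative at $1/2$. Therefore $g\ge0$. □

### B. Proof of Lemma 2.6

1) Let $g_j$ be a fixed bounded Lipschitz function of the $j$th interference block. By (**B**), the series
$$\sum_ja_j(g_j-\mathbf Eg_j) \tag{11}$$
converges in mean square, and its tail from $j=i^3$ has variance $O(i^{3-6\gamma})$. This is summable in $i$. The terms between $i^3$ and $(i+1)^3$ have total modulus $O(i^{2-3\gamma})\to0$. Hence (11) converges with probability 1 (w.p. 1). By Kronecker's lemma, $N^{-1}\sum_{j\le N}g_j\to\mathbf Eg_1$ w.p. 1.

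2) Condition on the interferer, and let $\mathbf E_j$ denote expectation given also the data before block $j$. Put $\widetilde\vartheta_j=\theta_*-\vartheta_j$. Using $\mathbf E\varphi_n=0$ and the mean value theorem for $\Phi$, we obtain
$$\mathbf E_j|\widetilde\vartheta_{j+1}|^2\le|\widetilde\vartheta_j|^2-a_je^{-x_{j,0}^2}e^{-r|\widetilde\vartheta_j|^2}|\widetilde\vartheta_j|^2+ra_j^2 .$$
By the almost-supermartingale theorem [16], $|\widetilde\vartheta_j|$ converges and the subtracted terms are summable. By (11), $\sum_ja_je^{-x_{j,0}^2}=\infty$. Hence $\vartheta_j\to\theta_*$ w.p. 1.

3) Condition also on all samples with index $(j,0)$. Let $x^j$ and $X_j$ be the interference vector and the $T\times r$ regressor matrix of the remaining samples in block $j$. Put
$$\Delta_j=\theta_*-\theta_j,\qquad Y_j=X_j'\psi(b_j),\qquad\alpha_j=\alpha(x^j).$$
Given the past and $X_j$, the string $b_j$ has law $p_b(x^j+X_j\Delta_j)$.

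The derivatives of $p_b$ of each order are bounded, so $\alpha$ and $v$ are bounded and Lipschitz. Also, $Y_j$ is bounded, $\mathbf EX_j=0$, and $\mathbf EX_j'BX_j=(\mathrm{tr}B)I$ for every $T\times T$ matrix $B$. Taylor expansion gives
$$|\mathbf E_jY_j-\alpha_j\Delta_j|\le C_0|\Delta_j|^2,\qquad\mathbf E_jY_jY_j'=v(x^j)I+O(|\Delta_j|), \tag{12}$$
which defines $C_0$.

For large $j$ we have $|\vartheta_j-\theta_*|\le\delta/2$. Then $|\Delta_j|\le2\delta$, and the projection does not increase the distance to $\theta_*$. Thus
$$\mathbf E_j|\Delta_{j+1}|^2\le(1-2a_j\alpha_j+a_j\overline\alpha)|\Delta_j|^2+Ca_j^2 .$$
Put $V_j=|\Delta_j|^2\exp\big(2\sum_{i<j}a_i(\alpha_i-\overline\alpha)\big)$. By (11), the exponential has a finite positive limit, so
$$\mathbf E_jV_{j+1}\le e^{-\overline\alpha a_j}V_j+Ca_j^2 .$$
It follows that $\Delta_j\to0$ w.p. 1 and that, under our conditioning, $\mathbf E|\Delta_j|^2=O(a_j)$. In particular, the projection acts only finitely often.

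4) We can now write
$$\Delta_{j+1}=(1-a_j\alpha_j)\Delta_j-a_j(M_j+e_j),\qquad M_j=Y_j-\mathbf E_jY_j,$$
where $\sum_{j\le N}|e_j|=O(N^{1-\gamma})=o(\sqrt N)$ in probability. By (11),
$$\prod_{l=i+1}^{j-1}(1-a_l\alpha_l)=(1+o(1))\exp\Big(-\overline\alpha\sum_{l=i+1}^{j-1}a_l\Big)$$
as $i\to\infty$, uniformly in $j>i$. Consequently,
$$\sum_{j\le N}\Delta_j=O(1)-\sum_{i<N}c_{i,N}(M_i+e_i),\qquad c_{i,N}=a_i\sum_{j=i+1}^N\prod_{l=i+1}^{j-1}(1-a_l\alpha_l).$$
Comparison with an integral, as in [14], shows that the $c_{i,N}$ are bounded. It also shows that, for each $\varepsilon>0$, they tend to $1/\overline\alpha$ uniformly on $\varepsilon N\le i\le(1-\varepsilon)N$.

By (12) and step 1), $N^{-1}\sum_ic_{i,N}^2\mathbf E_iM_iM_i'\to\overline v\,\overline\alpha^{-2}I$. The central limit theorem for bounded martingale differences gives the conditional assertion. The limit law does not depend on the conditioning, so the assertion also holds unconditionally. □

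### C. Proof of Lemma 3.2

We use Bahadur's averaging device [1]. Let $V$ be attainable. Let $d_n(\theta)$ be the bounded-Lipschitz distance between $N(0,V)$ and the law of $\sqrt n(\widehat\theta_n-\theta)$ under $\theta$. Its integral over every bounded set tends to zero. Hence there are points $\theta^n$ such that $d_n$ tends to zero at $\theta^n$ and at each $\theta^n+\mathbf e_i/\sqrt n$, where $\mathbf e_1,\dots,\mathbf e_r$ are the coordinate vectors.

Let $K_{n,i}$ be the relative entropy, in nats, of the law of $(\Xi,\{x_k\},b_1,\dots,b_n)$ under $\theta^n$ with respect to its law under $\theta^n+\mathbf e_i/\sqrt n$. The function $(\ln\Phi)''$ is uniformly continuous. The chain rule and Taylor expansion therefore give
$$K_{n,i}=\frac1{2n}\sum_{k\le n}\mathbf E\big[J(U_k)(\mathbf e_i'\varphi_k)^2\big]+o(1).$$

Under the two parameters, $\sqrt n(\widehat\theta_n-\theta^n)$ converges to $N(0,V)$ and $N(\mathbf e_i,V)$, respectively. Data processing and lower semicontinuity show that $V$ is nonsingular and that $\liminf_nK_{n,i}\ge(V^{-1})_{ii}/2$. Now sum over $i$, and use $|\varphi_k|^2=r$ and $r/\mathrm{tr}V\le\mathrm{tr}(V^{-1})/r$. □

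### D. Proof of Lemma 3.3

Let $f$ be the density of $U+w$. Put $t=\mathbf Ee^{-U^2/2}=\sqrt{2\pi}f(0)$ and $q_0=\min(q,1-q)$. By Lemma 2.2 and Jensen's inequality,
$$\tfrac\pi2\mathbf EJ(U)\le\mathbf Ee^{-\beta U^2/2}\le t^\beta,\qquad\mathbf ER\ge t+1-H(q). \tag{13}$$
We first prove that $\frac\pi2\mathbf EJ(U)\le\frac54\mathbf ER$.

*Case i): $t\ge0.45$.* Then $t^\beta\le\frac54t$, and (13) suffices.

*Case ii): $q_0\le0.36$.* Pinsker's inequality gives
$$\tfrac54(1-H(q))\ge\tfrac54\cdot\tfrac{2}{\ln2}(0.14)^2>0.07 .$$
The maximum of $t^\beta-\frac54t$ is attained at $t=(4\beta/5)^{1/(1-\beta)}$ and is less than $0.065$. Again (13) suffices.

*Case iii): $t<0.45$ and $q_0>0.36$.* Let $\lambda$ be the derivative of $\ln f$ at zero. Log-concavity gives $f(y)\le f(0)e^{\lambda y}$. Integrating over a half-line shows that $|\lambda|\le f(0)/q_0<1/2$. With $s^2=1/\beta-1$, Gaussian convolution yields
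$$\mathbf Ee^{-\beta U^2/2}=\sqrt{2\pi/\beta}\;\mathbf Ef(sw)\le\beta^{-1/2}e^{s^2/8}\,t<1.24\,t .$$

It remains to insert the truncation. If $t^\beta\le\varepsilon$, then (13) proves the lemma. Otherwise, $c=f(0)$ is bounded below in terms of $\varepsilon$. Since $f$ is log-concave and integrates to one, $f(\pm2/c)\le c/2$. Hence $f(y)\le c\,2^{-c|y|/2}$ for $|y|\ge2/c$. Thus
$$\mathbf P(|U|>M)\le2\,\mathbf P(|U+w|>M)\to0$$
uniformly as $M\to\infty$. Since $R\le2$, the lemma follows. □

### E. Proof of Lemma 3.4

Index the window by $0,\dots,T-1$. Put $c=\rho\ln2$ and $\zeta=e^{i\omega_0}$.

*1) The limiting covariance.* The Kolmogorov–Szegő factorization [6] expresses $x_k+w_k$ as a causal moving average of its normalized innovations. The coefficients have generating function
$$G_\ell(z)=\exp\Big(\frac1{4\pi}\int\frac{1+ze^{-i\omega}}{1-ze^{-i\omega}}\ln(1+S_\ell)\,d\omega\Big).$$
Thus $I+\Omega=\mathsf L\mathsf L'$, where $\mathsf L$ is the lower triangular Toeplitz matrix of these coefficients. By (**N**), $G_\ell\to G$ locally uniformly in the unit disk, where
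$$\ln G(z)=\frac c2\Big(\frac{1+\zeta z}{1-\zeta z}+\frac{1+\bar\zeta z}{1-\bar\zeta z}\Big).$$
For fixed $T$, the matrices $\Omega$ therefore converge. It suffices to prove the lemma, with $\varepsilon/2$, for their limit, which we again call $\Omega$.

We have $\det(I+\Omega)=4^{\rho T}$. The entry $\Omega_{jk}$ is the coefficient of $z_1^jz_2^k$ in
$$\frac{G(z_1)G(z_2)-1}{1-z_1z_2}=\sum_{m\ge1}\frac{(1-z_1z_2)^{m-1}Q^m}{m!}, \tag{14}$$
where
$$Q=\frac c{(1-\zeta z_1)(1-\bar\zeta z_2)}+\frac c{(1-\bar\zeta z_1)(1-\zeta z_2)} .$$
Here we used the identity $\ln G(z_1)+\ln G(z_2)=(1-z_1z_2)Q$.

*2) Reduction to polynomials.* Let $d=\lceil(5+11c)\sqrt T\rceil$. Let $\mathcal P\subset\mathbb R^T$ consist of the sequences $f(j)=\mathrm{Re}(\zeta^jg(j))$, where $g$ is a complex polynomial of degree less than $d$. Then $\dim\mathcal P\le2d$. Let $\Pi$ be the orthogonal projection onto $\mathcal P$.

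As a function of $z_1$, the $m$th term of (14) is rational and vanishes at infinity. Its poles lie at $\zeta$ and $\bar\zeta$ and have order at most $m$. So the terms with $m\le d$ contribute a matrix whose columns lie in $\mathcal P$.

On $|z_1|=|z_2|=1-T^{-1/2}$, we have $|Q|\le2cT$ and $|(1-z_1z_2)Q|\le4c\sqrt T$. By Cauchy's estimate, the other terms contribute to each entry at most
$$2cTe^{4\sqrt T}\sum_{m\ge d}\frac{(4c\sqrt T)^m}{m!}\le2cTe^{4\sqrt T-d+4ec\sqrt T}\le2cTe^{-\sqrt T}.$$
Hence, for large $T$,
$$\mathrm{tr}\big((I-\Pi)\Omega\big)\le1. \tag{15}$$

*3) A sampling inequality.* We claim that for each $\varepsilon_1>0$ there is a $K$ such that, for large $L$, every $p$-spread $A$, and every $f\in\mathcal P$,
$$\max_j|f(j)|\le e^{\varepsilon_1d}\max_{j\in A}|f(j)|. \tag{16}$$
Let $f\ne0$ satisfy $|f|\le1$ on $A$. We first find $\kappa=\kappa(p)>0$ such that $|\kappa g|\le1$ at no fewer than $pL/2$ integers of each part. If $\omega_0$ is $0$ or $\pi$, take $g$ real and $\kappa=1$.

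Otherwise, $\omega_0/\pi$ is irrational. By equidistribution, there are $\kappa>0$ and an integer $n_0$ with the following property: for every phase $\alpha$, at most $pn_0/4$ of any $n_0$ consecutive integers satisfy $|\cos(\omega_0j+\alpha)|\le2\kappa$.

On the real line, $g$ is a real function times $e^{i\alpha(t)}$, where $\alpha$ is continuous. Each nonreal root contributes at most $\pi$ to the variation of $\alpha$, so the total variation is at most $\pi d$. Split a part into runs of $n_0$ integers. The phase varies by more than $\kappa$ on at most $\pi d/\kappa$ runs. Hence $|\cos(\omega_0j+\alpha(j))|\le\kappa$ at no more than
$$pL/4+n_0(1+\pi d/\kappa)$$
integers of the part. For fixed $K$ we have $d=o(L)$, so this is at most $pL/2$ for large $L$. At the other points of $A$ we have $|\kappa g|\le1$, as required.

The real set $\{|\kappa g|\le1\}$ has at most $d$ components. Its measure in each $[iL,(i+1)L]$, $0\le i<K$, is thus at least $pL/2-d\ge pL/4$.

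On $[0,1]$, put $u(t)=d^{-1}\ln|\kappa g(Tt)|$. Let $\overline u$ be obtained by averaging $u$ over each of $K$ equal subintervals. For any $a\in\mathbb C$, the mean oscillation of $\ln|t-a|$ on a subinterval is bounded by an absolute constant. It is at most $1/i$ if the subinterval is at distance at least $i/K$ from $\mathrm{Re}\,a$. Factoring $g$ therefore gives
$$\int_0^1|u-\overline u|\,dt\le\frac{C\ln K}{K}.$$
Since $u\le0$ on a fraction $p/4$ of each subinterval, $\int\overline u_+\le(4/p)\int|u-\overline u|$. Hence
$$\int_0^1u_+\,dt\le s^2:=\frac{5C\ln K}{pK},$$
and $u\le s$ outside a set of measure at most $s$.

The Remez inequality [2, Sec. 5.1] implies that a real polynomial of degree at most $m$, bounded in modulus by one on a subset of $[0,1]$ of measure $1-s$, is bounded on $[0,1]$ by $((1+\sqrt s)/(1-\sqrt s))^m$. Applying it to $e^{-2sd}|\kappa g(Tt)|^2$, we obtain
$$\max_{[0,T]}|g|\le\kappa^{-1}e^{sd}\Big(\frac{1+\sqrt s}{1-\sqrt s}\Big)^d .$$
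Taking $K$ large, and then $L$ large, proves (16).

*4) Comparison of determinants.* Let $E_A$ be the coordinate projection onto $A$, and let $\lambda=2Te^{2\varepsilon_1d}$. Applying (16) to $\Pi y$ for arbitrary $y\in\mathbb R^T$ gives $\Pi\le\lambda(E_A+I-\Pi)$.

Put $B=I+\Omega^{1/2}E_A\Omega^{1/2}$, so that $\det B=\det(I+\Omega_A)$. By (15), $\Omega^{1/2}\Pi\Omega^{1/2}\le\lambda B$. Moreover,
$$I+\Omega\le B+\Omega^{1/2}\Pi\Omega^{1/2}+\Omega^{1/2}(I-\Pi)\Omega^{1/2}.$$
The second summand has rank at most $2d$, and the third has trace at most one. Since $B\ge I$, it follows that
$$2\rho T\ln2\le\ln\det B+2d\ln(1+\lambda)+1=\ln\det B+4\varepsilon_1(5+11c)^2T+o(T).$$
A sufficiently small $\varepsilon_1$ completes the proof. □
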